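# Marginal Logistic Regression on State Occupation Probabilities without a Censoring Model: Minimax Rates for Clustered Multistate Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability of occupying a transient disease state is a common endpoint in multicenter trials. Because death hides the censoring time, direct regression methods for this endpoint usually condition on survival or estimate the censoring distribution. We show that both steps can be avoided, and we determine the cost. We consider a time-indexed logistic model with bounded baseline covariates and slopes, conditionally independent censoring, and power-law bounds on early transitions and censoring. The process need not be Markov, dependence within the independent clusters is arbitrary, and cluster sizes may be informative and unbounded. Suppose that $k$ transitions are needed to reach the transient states of interest and $d$ to reach an absorbing state. A recursive convex estimator converges, uniformly on intervals away from time zero, at rate $n^{-1/2}$ if $k=0$, $(\log n/n)^{1/2}$ if $k=1$, and $n^{-(d+1)/(2d+k+1)}$ if $k\ge2$. When the covariates include a treatment indicator and a continuous variable, these rates are minimax for the treatment effect. In the same setting, if the states of interest include some but not all absorbing states, no estimator is uniformly consistent. We also justify simultaneous bootstrap bands under a nondegeneracy condition and, for $k\geq2$, a further condition on early censoring.

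## 1 Introduction

Patients in an oncology trial may respond to treatment, progress and die. The probability of being alive and in response at time $t$ summarizes how often responses occur and how long they last. Regression on this probability should accommodate non-Markov histories and dependence among patients of the same clinic.

Zhou et al. (2022) met these two requirements by combining temporal process regression (Fine et al., 2004) with inverse cluster size weights (Williamson et al., 2003). Their model describes the probability of response *among survivors*. This quantity can increase under a treatment whose only effect is to shorten the lives of nonresponders. The unconditional probability does not have this drawback. To fit it by the same equations, however, one would need to know when each deceased patient would have been censored.

The usual remedies estimate the censoring distribution. They include inverse censoring weights (Scheike and Zhang, 2007; Scheike et al., 2008) and imputation of censoring times (Zhan and Schaubel, 2019). Pseudo-observations also need a censoring model when censoring depends on covariates (Binder et al., 2014). Gorfine et al. (2025) review direct regression methods. Kernel estimators (Bladt and Furrer, 2023) and augmented estimators (Maltzahn et al., 2026) are more flexible, but rely on smoothness or on accurate estimates of nuisance functions. In contrast, Cox regression for a survival time allows censoring to depend on the covariates in an unspecified way. This paper asks for which sets of states direct regression can offer the same protection.

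We work with a time-indexed logistic model, bounded baseline covariates and slopes, and conditionally independent censoring. We also impose power-law bounds on early transitions and censoring (conditions C1–C3 below). In this model the answer can be read from the transition diagram. Let $k$ and $d$ be the distances from the initial state to the target set and to the absorbing states. For a transient target, our estimator based on $n$ clusters converges, away from time zero, at rate

$$
r_n=\begin{cases}n^{-1/2},&k=0,\\ (\log n/n)^{1/2},&k=1,\\ n^{-(d+1)/(2d+k+1)},&k\ge2.\end{cases}\tag{1}
$$

With a binary treatment and a nonatomic covariate distribution, no estimator has a better worst-case rate. For such designs, a target containing some but not all absorbing states cannot be estimated uniformly consistently. Cumulative incidence is the main example. Thus transient states, which are usually regarded as harder to analyze than competing risks, are in this respect easier.

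The estimator rests on a simple observation. The indicator of a transient state, evaluated at the censoring time, is known even when that time is hidden by death, because it is then zero. Dividing the indicator by its modeled probability gives an observable variable with conditional mean one.

Several ingredients have precedents. For survival probabilities, this ratio underlies the self-consistency equation of Efron (1967), and Peng and Huang (2007) fit time-varying survival coefficients recursively without a censoring model. Wang et al. (2001) divide a recurrent event count by its mean shape at the end of follow-up. Hoshino et al. (2026) recover a censoring distribution by a similar division, in cohorts where censoring times are recorded after the event. Without censoring, our objective is the calibration loss studied by Tan (2020). Our lower bounds use the device of Robins and Ritov (1997), which hides a latent variable in a continuous covariate. To our knowledge, the estimator for general transient states and the classification by the transition diagram are new.

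Section 2 presents the method and the theorems. Section 3 applies the classification to the diagram of an oncology trial, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation and Assumptions

Consider a finite transition diagram with state space $\mathcal S$, absorbing states $\mathcal T$, and initial state $1\notin\mathcal T$. Every state can be reached from state 1, and $\mathcal T$ can be reached from every state. The process $\{Y(t):0\le t\le1\}$ is right-continuous and makes finitely many jumps, all along arrows of the diagram. Its absorption time is $T$, with $T=\infty$ if absorption has not occurred by time 1.

For a nonempty proper subset $H\subset\mathcal S$, put $Z(t)=I\{Y(t)\in H\}$. Let $N(t)$ count the sojourns in $H$ that begin in $[0,t]$. Let $X=(1,X_1,\dots,X_p)^\top$ be the baseline covariates and $C\in(0,1]$ the censoring time. We observe $X$, $C\wedge T$ and the path up to $C\wedge T$. In particular, $C$ is not recorded after absorption.

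There are $n$ independent and identically distributed clusters, of sizes $M_1,\dots,M_n\geq1$. For a function $f$ of one member's data, define

$$
\mathbb P_nf=\frac1n\sum_{i=1}^n\frac1{M_i}\sum_{j=1}^{M_i}f_{ij},\qquad Pf=E\,\mathbb P_nf .
$$

Thus $P$ is the law of a typical cluster member, as in Zhou et al. (2022). We use $P$ for both probabilities and expectations under this law. The regression model is

$$
\mu(t,X):=P[Z(t)\mid X]=\frac1{\rho\{\beta(t)^\top X\}},\qquad \rho(u)=1+e^{-u},\qquad 0<t\le1,\tag{2}
$$

where $\beta=(\beta_0,\dots,\beta_p)^\top$ is an unknown function.

Replacing $H$ by its complement only changes the sign of $\beta$. We make this replacement whenever $\mathcal T\subset H$, so that two cases remain. The target is *transient* if $H\cap\mathcal T=\emptyset$. It is *splitting* if it contains some but not all absorbing states. Let $k\ge0$ and $d\ge1$ be the smallest numbers of arrows leading from state 1 to $H$ and to $\mathcal T$.

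For a known constant $K\geq1$, let $\mathcal P$ be the class of cluster laws that satisfy the following conditions, almost surely and for all $t\in(0,1]$.

- **C1.** Model (2) holds, $\|X\|\le K$, $|\beta_0(t)|\le K/t$, and $|\beta_l(t)|\le K$ for $l\ge1$.
- **C2.** Under $P$, the censoring time $C$ is independent of $Y$ given $X$. Moreover, $P(C\le t)\le Kt$, and the smallest eigenvalue of $P[I\{C=1\}XX^\top]$ is at least $1/K$.
- **C3.** $\mu(t,X)\ge t^k/K$, $\;P[N(t)^2\mid X]\le Kt^k$, and $P(T\le t\mid X)\le Kt^d$.

Condition C3 holds for large $K$ if a typical member's intensities along the arrows are bounded above and away from zero. These intensities may depend on $X$ and on the whole history. Condition C1 lets the intercept diverge at zero, as it must when everyone starts in the same state. No smoothness in $X$ is required of the censoring or absorption distributions. Nothing further is assumed about cluster sizes or within-cluster dependence.

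### 2.2 Estimation

Let $H$ be transient. Conditional independence gives

$$
P\left[\frac{Z(t\wedge C)}{\mu(t\wedge C,X)}\,\Big|\,X,C\right]=1.\tag{3}
$$

For a given $\beta$, the ratio in (3) can be computed from the observed data. If $T\le t\wedge C$, it is zero whatever the value of $C$. Otherwise, $t\wedge C$ and the state at that time are known.

When $k\ge1$, the ratio is unstable for early censoring times. We therefore choose a cutoff $\varepsilon=\varepsilon_n$ and replace the ratio by $I\{C<T\}$ when $C\le\varepsilon$. For a candidate function $b$ and $t>\varepsilon$, define $U_n(t;b)=\mathbb P_nu_t(b)$, where

$$
u_t(b)=X\Big[I\{C\le\varepsilon,\,C<T\}+I\{C>\varepsilon\}Z(t\wedge C)\,\rho\{b(t\wedge C)^\top X\}-1\Big].
$$

This function is also observable, and by (3),

$$
Pu_t(\beta)=-P[X\,I\{T\le C\le\varepsilon\}].\tag{4}
$$

We solve the estimating equation forward in time. Let $\Theta_n$ be the box given by $|b_0|\le2K/\varepsilon$ and $|b_l|\le2K$ for $l\ge1$. Given the estimates at earlier observed censoring times, put

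$$
v_n(t)=\mathbb P_nX\Big[1-I\{C\le\varepsilon,\,C<T\}-I\{\varepsilon<C<t\}Z(C)\,\rho\{\hat\beta(C)^\top X\}\Big],
$$

$$
\hat\beta(t)=\operatorname*{argmin}_{b\in\Theta_n}\Big\{\mathbb P_n\big[I\{C\ge t\}Z(t)(e^{-b^\top X}-b^\top X)\big]+b^\top v_n(t)\Big\}.\tag{5}
$$

If there are several minimizers, we take the one of smallest norm. The objective is convex, and its gradient at $\hat\beta(t)$ is $-U_n(t;\hat\beta)$. It changes only at observed transition and censoring times. The estimator therefore always exists and is computed from finitely many convex problems.

### 2.3 Asymptotic Properties

Fix $t_0\in(0,1]$, and define

$$
B_n=P(T\le C\le\varepsilon_n),\qquad \sigma_n^2=1+P[C^{-k}I\{C>\varepsilon_n\}].
$$

These quantities measure the bias caused by the cutoff and the variance caused by the inverse weights.

**Theorem 1.** *Let $H$ be transient, and let $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-1/(k+2)}$. Then, uniformly over $\mathcal P$,*

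$$
\sup_{t\in[t_0,1]}\|\hat\beta(t)-\beta(t)\|=O_p\big(B_n+\sigma_n/\sqrt n\big).
$$

*For $\varepsilon_n=n^{-1/(2d+k+1)}$, the error is $O_p(r_n)$ uniformly over $\mathcal P$, with $r_n$ as in (1).*

In particular, a fixed minimum follow-up period gives the rate $n^{-1/2}$ for every $k$.

For inference, give the clusters independent weights $\omega_i$, equal to 0 or 2 with probability $1/2$ and independent of the data. Let $\hat\beta^*$ be the estimator (5) computed with $\omega_i/M_i$ in place of $1/M_i$. Let $\hat c_{\alpha,l}$ be the $1-\alpha$ quantile, given the data, of $\sup_{t\in[t_0,1]}|\hat\beta_l^*(t)-\hat\beta_l(t)|$.

**Theorem 2.** *Let $H$ be transient, fix a law in $\mathcal P$, and take $\varepsilon_n=n^{-1/(k+2)}$. Assume that (a) $P[C^{-k}]<\infty$, or (b) $k=1$, or (c) $\liminf_{t\downarrow0}P(C\le t)/t>0$. Put $a_n=\sqrt n/\sigma_n$, and let $\hat\beta^{*1},\hat\beta^{*2}$ use independent sets of weights.*

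*Every subsequence has a further subsequence along which*

$$
a_n\big(\hat\beta-\beta,\ \hat\beta^{*1}-\hat\beta,\ \hat\beta^{*2}-\hat\beta\big)
$$

*converges weakly, in the uniform norm on $[t_0,1]$, to three independent copies of a tight centered Gaussian process. Under (a), the whole sequence converges and $a_n\asymp\sqrt n$. If no such limit has an identically zero $l$th component, then for $0<\alpha<1$,*

$$
\Pr\big\{|\hat\beta_l(t)-\beta_l(t)|\le\hat c_{\alpha,l}\ \text{for all }t\in[t_0,1]\big\}\to1-\alpha .
$$

For $k\le1$, either (a) or (b) always holds, and this cutoff also attains the rate (1). The band does not require knowledge of $\sigma_n$. Under the conditions of the theorem, rejecting when the band excludes zero somewhere gives an asymptotic level $\alpha$ test of $\beta_l\equiv0$ on $[t_0,1]$.

### 2.4 Minimax Lower Bounds

The lower bounds hold in a favorable subclass. Fix a bounded, nonatomic distribution of $X$ for which $P[XX^\top]$ is nonsingular and $X_1\in\{0,1\}$. For example, $X_1$ may be a randomized treatment and $X_2$ may be age. Let $\mathcal P_0\subset\mathcal P$ contain the laws with this covariate distribution for which:

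- all clusters have size one, and all transition intensities are at most 3;
- $P(C=1\mid X)\ge3/4$, and on $(0,1)$ the conditional law of $C$ has a density bounded by 1.

**Theorem 3.** *Let $K$ be sufficiently large, depending on the diagram and the covariate distribution. There is $\gamma>0$ such that the following hold, where the infima are over all estimators.*

*(i) If $H$ is transient, then*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\mathcal P_0}\ \Pr\{|\tilde\beta-\beta_1(1)|\ge\gamma r_n\}\ge1/3 .
$$

*(ii) If $H$ is splitting, then for every $n$,*

$$
\inf_{\tilde\beta}\ \sup_{\mathcal P_0}\ \Pr\{|\tilde\beta-\beta_1(1)|\ge\gamma\}\ge1/2 .
$$

*The bound in (ii) also holds for $\beta_0(1)$ when all slopes are known to be zero.*

Theorems 1 and 3 show that (1) is the minimax rate, including its logarithmic factor. Part (ii) is not a failure of identification, since censoring is conditionally independent and complete follow-up has probability at least $3/4$. The obstacle is that a finite sample cannot reveal fine variation of censoring and prognosis with $X$.

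## 3 Illustration with the SPECTRUM Trial Diagram

The trial analyzed by Zhou et al. (2022) has four states: the initial state, tumor response, progression and death. Death can occur directly from the initial state, so $d=1$. The table gives the minimax rates for this diagram in the setting of Section 2. The last two rows refine the diagram by subdividing a state.

| Unconditional probability | Type | Minimax rate |
|---|---|---|
| Alive and progression-free | transient, $k=0$ | $n^{-1/2}$ |
| Alive and in response | transient, $k=1$ | $(\log n/n)^{1/2}$ |
| Alive with progression | transient, $k=1$ | $(\log n/n)^{1/2}$ |
| Alive with progression after a response | transient, $k=2$ | $n^{-2/5}$ |
| Dead without prior progression | splitting | no uniform consistency |

For tumor response, leaving the censoring distribution unmodeled costs only a factor $\sqrt{\log n}$ in the rate. This factor disappears if every patient has a minimum potential follow-up. These statements concern the continuous-time model; we have not reanalyzed the trial data.

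## 4 Discussion

Under C1–C3, logistic regression on a transient state needs no model for censoring, death or within-cluster dependence. For a splitting target and continuous covariates, some additional information or assumption is necessary. This applies to direct binomial regression for competing risks. By the last assertion of Theorem 3, it also applies to the cumulative incidence predicted by the model of Fine and Gray (1999). The theorem does not address the time-constant coefficients of that model.

We have determined rates, but not optimal constants or small-sample performance. Unlike Zhou et al. (2022), we restrict attention to baseline covariates and the logistic link, and our censoring assumption is stronger than their pointwise one. The lower bounds use nuisance functions that vary rapidly with $X$, so smoothness assumptions may permit faster rates. Finally, for general diagrams the proof of Theorem 3(ii) lets some intensities vanish during part of follow-up. A remark at the end of the Appendix removes this feature for ordinary competing risks, provided that censoring may have an atom before time 1.

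## Appendix A: Asymptotic Theory Proofs

In Sections A.1 and A.2, constants in $\lesssim$ depend only on $K$, $p$, $t_0$ and the diagram. We allow $\mathbb P_n$ to carry either the weights $\omega_i\equiv1$ or the bootstrap weights. Thus the bounds also apply, unconditionally, to $\hat\beta^*$.

For a real function $F$ on an interval $J$, let $\|F\|_v$ be its supremum norm plus its total variation.

**Lemma 1.** *Let $F$ be a jointly measurable process on $J$ attached to a cluster member, with $P\|F\|_v^2<\infty$. Then*

$$
E\sup_{t\in J}|(\mathbb P_n-P)F(t)|^2\lesssim P\|F\|_v^2/n,
$$

*and $\sqrt n(\mathbb P_n-P)F$ converges weakly to a tight Gaussian process.*

*Proof.* Put $\bar F=\omega M^{-1}\sum_jF_j$. Jensen's inequality gives $E\|\bar F\|_v^2\le4P\|F\|_v^2$. Write $\bar F$ as a difference of two nondecreasing processes bounded by $\|\bar F\|_v$. The subgraphs of each process are nested in $t$, so each defines a VC-subgraph class of index at most two. Such a class has a universally bounded uniform entropy integral (van der Vaart and Wellner, 1996, Theorem 2.6.7). With a square-integrable envelope it is Donsker, and the $L_2$ norm of the supremum of its empirical process is at most a constant times that of the envelope (their Theorems 2.5.2 and 2.14.1). ∎

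### A.1 Proof of Theorem 1

Put $e_n=B_n+\sigma_n/\sqrt n$. Consider the nonempty intervals $J_m=(2^{-m-1},2^{-m}]\cap(\varepsilon,1]$, $m\ge0$, and let $\pi_m=P(C\in J_m)$. Then

$$
\sum_m\pi_m2^{mk}\le\sigma_n^2,\qquad \zeta_n^2:=\frac1n\sum_m2^{mk}\lesssim\frac1{n\varepsilon^{k+1}}\to0 .
$$

Conditions C2 and C3 give $B_n\le K\varepsilon^dP(C\le\varepsilon)\le K^2\varepsilon^{d+1}$. Also $\sigma_n^2\le1+\varepsilon^{-k}$. Hence $e_n\to0$ uniformly over $\mathcal P$.

**Step 1: stochastic bounds.** Write $s=2^{-m}$. On $J_m$, each entry of $I\{C\ge t\}Z(t)XX^\top$ has $\|\cdot\|_v\lesssim N(s)$. The mean of this matrix has smallest eigenvalue at least $t^k/K^2$. By Lemma 1, C3 and Chebyshev's inequality, a deviation exceeding $t^k/(2K^2)$ somewhere on $J_m$ has probability $\lesssim s^{-k}/n$. Therefore, with probability $1-O(\zeta_n^2)$,

$$
\lambda_{\min}\big(\mathbb P_n[I\{C\ge t\}Z(t)XX^\top]\big)\ge t^k/(2K^2)\quad\text{for all }t\in(\varepsilon,1].\tag{6}
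$$

The variation of $\mu(\cdot,X)$ on $J_m$ is at most $2P[N(s)\mid X]\lesssim s^k$, and $\mu\gtrsim s^k$ there. Thus each component of $XI\{C\ge t\}Z(t)/\mu(t,X)$ has $\|\cdot\|_v\lesssim s^{-k}N(s)$ on $J_m$. Lemma 1 gives

$$
ES_m^2\lesssim2^{mk}/n,\qquad S_m:=\sup_{t\in J_m}\big\|(\mathbb P_n-P)[XI\{C\ge t\}Z(t)/\mu(t,X)]\big\| .
$$

The rest of $u_t(\beta)$ consists of a bounded vector that does not depend on $t$ and the process $XI\{\varepsilon<C<t\}Z(C)/\mu(C,X)$. The latter has at most one jump, whose second moment is $\lesssim P[I\{C>\varepsilon\}/\mu(C,X)]\lesssim\sigma_n^2$. By Lemma 1 and (4), there is a random variable $R_n\geq0$ with

$$
\|U_n(t;\beta)\|\le R_n+S_m\quad(t\in J_m),\qquad ER_n\lesssim e_n .\tag{7}
$$

Define a finite discrete measure on $(\varepsilon,1]$ by $\nu_n(A)=\mathbb P_n[Z(C)C^{-k}I\{C\in A\}]$. Since $\mu(c,X)\le Kc^k$, we have

$$
E\nu_n(J_m)\lesssim\pi_m,\qquad \operatorname{var}\nu_n(J_m)\lesssim\pi_m2^{mk}/n .
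$$

For $\eta=2^{-m_0}$, two applications of the Cauchy–Schwarz inequality yield

$$
E\sum_{m\ge m_0}S_m\nu_n(J_m)\lesssim\sum_{m\ge m_0}\sqrt{\frac{2^{mk}}n}\Big(\pi_m+\sqrt{\frac{\pi_m2^{mk}}n}\Big)\lesssim\frac{\sigma_n}{\sqrt n}(\sqrt\eta+\zeta_n).\tag{8}
$$

**Step 2: stability of the recursion.** Let $\Delta=\hat\beta-\beta$, and define

$$
\kappa(t,x)=\int_0^1e^{-\{\beta(t)+z\Delta(t)\}^\top x}\,dz,\qquad\kappa_0(t)=\int_0^1e^{-\beta_0(t)-z\Delta_0(t)}\,dz .
$$

The covariates and slopes are bounded, so $\kappa(t,X)\asymp\kappa_0(t)$, however large the intercepts are. We have the exact identity

$$
\begin{aligned}
U_n(t;\beta)-U_n(t;\hat\beta)={}&\mathbb P_n[I\{C\ge t\}Z(t)\kappa(t,X)XX^\top]\Delta(t)\\
&+\mathbb P_n[I\{\varepsilon<C<t\}Z(C)\kappa(C,X)XX^\top\Delta(C)].
\end{aligned}\tag{9}
$$

Since $\beta(t)\in\Theta_n$, optimality in (5) implies $\Delta(t)^\top U_n(t;\hat\beta)\ge0$. Put $D(t)=t^k\kappa_0(t)\|\Delta(t)\|$ and multiply (9) by $\Delta(t)^\top$. On the event (6) we obtain, for a constant $L$,

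$$
D(t)\le L\|U_n(t;\beta)\|+L\int_{(\varepsilon,t)}D\,d\nu_n .\tag{10}
$$

Induction over the atoms of $\nu_n$, using $1+x\le e^x$, gives

$$
\int_{(\varepsilon,\eta]}D\,d\nu_n\le Le^{L\nu_n((\varepsilon,1])}\int_{(\varepsilon,\eta]}\|U_n(c;\beta)\|\,\nu_n(dc).
$$

Now use (7), (8) and $E\nu_n((\varepsilon,\eta])\lesssim\eta$. Markov's inequality shows that

$$
\int_{(\varepsilon,\eta]}D\,d\nu_n=O_p\{e_n(\sqrt\eta+\zeta_n)\},\tag{11}
$$

uniformly over $\mathcal P$ and over dyadic $\eta\le1$.

**Step 3: the rate.** Only boundedly many intervals $J_m$ meet $[t_0,1]$. Thus (7), (10) and (11) with $\eta=1$ give $\sup_{t\ge t_0}D(t)=O_p(e_n)$. For $t\ge t_0$,

$$
D(t)\ge t_0^ke^{-K/t_0}\big(1-e^{-\|\Delta(t)\|}\big).
$$

Since $e_n\to0$, the first assertion follows.

Finally, $\pi_m\le K2^{-m}$. Hence $\sigma_n^2\lesssim1$ for $k=0$, $\sigma_n^2\lesssim\log(1/\varepsilon)$ for $k=1$, and $\sigma_n^2\lesssim\varepsilon^{1-k}$ for $k\ge2$. Together with $B_n\lesssim\varepsilon^{d+1}$ and $\varepsilon=n^{-1/(2d+k+1)}$, these bounds give $e_n\lesssim r_n$. ∎

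### A.2 Proof of Theorem 2

**Step 1: the cutoff.** We first verify that

$$
a_nB_n\to0,\qquad\text{and}\qquad\varepsilon^{-k}=o(\sqrt n\,\sigma_n)\ \text{ if }\sigma_n\to\infty.\tag{12}
$$

Under (a), $\sigma_n$ is bounded and $P(C\le\varepsilon)=o(\varepsilon^k)$. Thus $B_n=o(\varepsilon^{k+1})=o(n^{-1/2})$. Under (b), $B_n\lesssim n^{-2/3}$ and $\varepsilon^{-1}=n^{1/3}$.

The remaining case is (c) with $k\ge2$. For a sufficiently large fixed $L$, conditions (c) and C2 imply that $P(\varepsilon<C\le L\varepsilon)$ is at least a positive multiple of $\varepsilon$. Hence $\sigma_n^{-2}=O(\varepsilon^{k-1})$. Both $nB_n^2/\sigma_n^2$ and $\varepsilon^{-2k}/(n\sigma_n^2)$ are then $O(\varepsilon)$, which proves (12).

**Step 2: linearization.** Fix a dyadic $\eta<t_0$. On the space of bounded Borel functions $w:(\eta,1]\to\mathbb R^{p+1}$, define

$$
(\Gamma w)(t)=P\big[I\{C>\eta\}Z(t\wedge C)e^{-\beta(t\wedge C)^\top X}XX^\top w(t\wedge C)\big].
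$$

Define $\Gamma_n$ in the same way with $\mathbb P_n$. We can write

$$
(\Gamma w)(t)=A(t)w(t)+\int_{(\eta,t)}\Lambda(dc)\,w(c),
$$

where

$$
\lambda_{\min}\{A(t)\}\gtrsim t^ke^{-\beta_0(t)},\qquad\|\Lambda\|(dc)\lesssim c^ke^{-\beta_0(c)}P(C\in dc).
$$

Solve $\Gamma w=g$ by successive substitution, in the norm $\sup_tt^ke^{-\beta_0(t)}\|w(t)\|$. The $j$th term is an integral over $j$ strictly ordered times, so it is bounded by $L^{j+1}\|g\|_\infty/j!$ for a constant $L$ free of $\eta$. Hence $\Gamma$ has a bounded inverse, and

$$
\sup_{t\ge t_0}\|(\Gamma^{-1}g)(t)\|\lesssim\|g\|_\infty\quad\text{uniformly in }\eta.\tag{13}
$$

For fixed $\eta$, the same argument and (6) show that $\|\Gamma_n^{-1}\|=O_p(1)$. The norms $\|\Gamma_n\|$ are bounded, and Lemma 1 gives $(\Gamma_n-\Gamma)w=o_p(1)$ for each fixed $w$. Approximating compact sets by finite nets extends this to any asymptotically tight sequence $w_n$. Consequently, for asymptotically tight $g_n$,

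$$
\Gamma_n^{-1}g_n-\Gamma^{-1}g_n=\Gamma_n^{-1}(\Gamma-\Gamma_n)\Gamma^{-1}g_n=o_p(1).\tag{14}
$$

Theorem 1, applied on $[\eta,1]$, gives $\sup_{t\ge\eta}\|\Delta(t)\|=O_p(1/a_n)=o_p(1)$. With probability tending to one, $\hat\beta(t)$ is therefore interior to $\Theta_n$, and $U_n(t;\hat\beta)=0$, for all $t\ge\eta$. Identity (9) becomes

$$
\Gamma_n(a_n\Delta)=a_nU_n(\cdot\,;\beta)-E_{n,\eta}+o_p(1).\tag{15}
$$

Here $E_{n,\eta}$ is $a_n$ times the contribution of $\varepsilon<C\le\eta$ to (9). It does not depend on $t$. By (11) and (12), it is $O_p(\sqrt\eta+\zeta_n)$ uniformly in $\eta$.

**Step 3: the Gaussian limit.** For $t>\eta>\varepsilon$, write $u_t(\beta)=V_n+h_t$, where

$$
h_t=XI\{C>\eta\}Z(t\wedge C)/\mu(t\wedge C,X).
$$

The vector $V_n$ does not depend on $t$, and it satisfies $\|V_n\|\lesssim\varepsilon^{-k}$ and $P\|V_n\|^2\lesssim\sigma_n^2$. The process $h$ satisfies Lemma 1. The mean of $u_t(\beta)$ is $o(1/a_n)$ by (4) and (12).

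Under (a), $\sigma_n$ converges and $V_n$ converges in $L_2(P)$. Thus $a_nU_n(\cdot\,;\beta)$ converges to a tight centered Gaussian process.

If (a) fails, then $\sigma_n\to\infty$, and the centered contribution of $h$ is negligible. The covariance matrices of the cluster averages of $V_n/\sigma_n$ are bounded. By a diagonal argument, they converge for every dyadic $\eta$ along a further subsequence of any given subsequence. Lindeberg's condition follows from (12), so the limit is again tight and centered Gaussian.

These arguments apply jointly to the three cluster sums with multipliers $1$, $\omega_i^{(1)}-1$ and $\omega_i^{(2)}-1$. The multipliers are bounded, orthonormal and independent of the data. The three limits are therefore independent and identically distributed.

By (13)–(15), for every $x>0$,

$$
\lim_{\eta\to0}\limsup_{n\to\infty}\Pr\Big\{\sup_{t\ge t_0}\big\|a_n\Delta(t)-\Gamma^{-1}\{a_nU_n(\cdot\,;\beta)\}(t)\big\|>x\Big\}=0 .
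$$

The same holds for the two weighted estimators. Hence the Gaussian limit laws of the approximating triples form a Cauchy sequence in the bounded Lipschitz metric as $\eta\to0$. They are supported on a common closed separable subspace, so they converge to a tight law. This law is the weak limit of the triple in the theorem. It again describes three independent copies of a centered Gaussian process.

**Step 4: coverage.** We use the two-replicate argument of Bücher and Kojadinovic (2019). Along a convergent subsequence, let $F$ be the distribution function of the supremum norm of the $l$th limiting component. The norm of a nonzero tight centered Gaussian process has a continuous distribution (see Gaenssler et al., 2007).

Let $\hat F_n$ be the conditional distribution function of $a_n\sup_{t\ge t_0}|\hat\beta_l^*(t)-\hat\beta_l(t)|$. Joint convergence of the two replicates gives $E\hat F_n(x)\to F(x)$ and $E\hat F_n(x)^2\to F(x)^2$. Thus $\hat F_n\to F$ in probability, uniformly in $x$ by continuity. Since $a_n\sup_{t\ge t_0}|\Delta_l(t)|$ converges in distribution to $F$, the coverage tends to $1-\alpha$ along this subsequence. Every subsequence has such a further subsequence, which completes the proof. ∎

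### A.3 Proof of Theorem 3

The construction changes the censoring times of patients who have already been absorbed. This leaves the observed data unchanged but alters the occupation probability.

**Step 1: a reference process.** For a transient target, let $Q$ be the law of the Markov process with rate one on every arrow. For a splitting target, modify this law as follows. Switch off all arrows between $H$ and its complement after time $1/4$, and switch one of them on again after time $3/4$.

Put $\mu_Q(t)=Q[Z(t)]$, and let $\mathcal F_t$ be the history of the path. In the splitting case, $\mu_Q$ is constant on $[1/4,3/4]$ and strictly monotone afterwards.

For paths that follow exactly a given route, the jump times have a joint subdensity of at least $e^{-|\mathcal S|}$ at all ordered times when the required arrows are on. The number of jumps is dominated by a Poisson process of rate $|\mathcal S|$. Therefore

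$$
\mu_Q(t)\gtrsim t^k,\quad1-\mu_Q(t)\gtrsim t^{|\mathcal S|},\quad Q[N(t)^2]\lesssim t^k,\quad Q(T\le t)\lesssim t^d.\tag{16}
$$

Here and below, constants depend only on the diagram and $H$. The bounds (16) persist for every law whose $Q$-density lies in $[1/2,3/2]$. The likelihood ratio martingale of such a law lies in the same interval, so its intensities are at most 3.

For a bounded function $f$ of the path, call $t\mapsto Q[fZ(t)]$ its *occupation curve*. Suppose that the conditional density of $Y$ given $X$ lies in $[1/2,3/2]$ and that its occupation curve depends only on $X_1$. Then (2) holds with $\beta_l=0$ for $l\ge2$ and with $\beta_1$ bounded. By (16), C1 and C3 hold for large $K$.

For a transient target with $k=0$, take $C=1$. Compare $Q$ with the density $1+an^{-1/2}\{Z(1)-\mu_Q(1)\}$ in the arm $X_1=1$, where $a>0$ is small. The chi-squared divergence per observation is at most $a^2/n$, and $\beta_1(1)$ changes by order $an^{-1/2}$. The testing bound in Step 5 proves this case. From now on, assume that $k\ge1$ if $H$ is transient.

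**Step 2: two perturbations.** For a transient target, let $\mu^\circ\equiv0$ and $0<c<1/2$. For a splitting target, let $\mu^\circ(t)=\mu_Q(t\wedge1/4)$ and $c=3/8$. In both cases $\mu_Q(1)\ne\mu^\circ(1)$.

**Lemma 2.** *There are functions $\varphi_c$ and $\psi_c$ of the path with the following properties.*

1. *$\varphi_c$ vanishes unless $T\le c$, $|\varphi_c|\lesssim c^{-d}$, $Q\varphi_c=1$, and its occupation curve is $\mu^\circ$.*
2. *$|\psi_c|\lesssim1$, $Q\psi_c=0$, and its occupation curve is $\mu_Q-\mu^\circ$.*
3. *$Q[\{Q(\psi_c\mid\mathcal F_{2c})\}^2]$ is $\lesssim c^k$ for a transient target and is zero for a splitting target.*

*Proof.* We first describe a correction of total mass zero. Take a route of length $\ell\leq|\mathcal S|$ from state 1 to $\mathcal T$ along which $Z$ changes, and let the last change occur at step $r$. Let $f$ be Lipschitz and vanish outside $(c/3,2c/3)$. Define a signed product measure on the jump times of this route:

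- the first $r-1$ times are uniform order statistics on $(0,c/3)$;
- the $r$th time has signed density $\pm f'$, with the sign of the change in $Z$;
- the last $\ell-r$ times are uniform order statistics on $(2c/3,c)$.

Its total mass is zero because $\int f'=0$. Write $Z(t)$ as $Z(0)$ plus its jumps up to $t$. The $r$th jump integrates to $f(t)$, and all other terms integrate to zero. All required arrows are on at the stated times. The measure thus has a $Q$-density that is supported on $\{T\le c\}$, is $\lesssim\|f'\|_\infty c^{1-\ell}$ in absolute value, and has occupation curve $f$.

For a transient target, take a shortest route to $\mathcal T$, and let its $d$ jump times be uniform order statistics on $(c/3,2c/3)$. This probability measure has $Q$-density $\lesssim c^{-d}$. The route starts and ends outside $H$, so its occupation curve vanishes outside $(c/3,2c/3)$. The curve has Lipschitz constant $\lesssim1/c$. If it is not identically zero, subtract the corresponding correction on the same route. The result is $\varphi_c$.

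For a splitting target, start with

$$
I\{T\le1/4\}/Q(T\le1/4\mid\mathcal F_{1/8}).
$$

This function has mean one, and it is bounded because every state leads to $\mathcal T$. Its occupation curve equals $\mu_Q$ on $[0,1/8]$ and is constant on $[1/4,1]$.

For $z\in\{0,1\}$, let $A_z$ be the event that there is no jump by time $1/8$, that $T\le1/4$, and that $Z(T)=z$. Both events have positive probability. The function $I_{A_1}/Q(A_1)-I_{A_0}/Q(A_0)$ has mean zero, and its occupation curve is zero on $[0,1/8]$ and one on $[1/4,1]$. Adding a suitable multiple of it gives agreement with $\mu^\circ$ outside $(1/8,1/4)$. The remaining discrepancy is Lipschitz, since the densities and rates are bounded. Remove it by a correction on a route along which $Z$ changes. Such a route exists because $H$ is splitting. This gives $\varphi_c$.

To construct $\psi_c$, put

$$
W=\frac{I\{\text{no jump in }(2c,1]\}}{Q(\text{no jump in }(2c,1]\mid\mathcal F_{2c})}\le e^{|\mathcal S|}.
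$$

This is the density of the process frozen at time $2c$. For a splitting target, $\psi_c=1-W$ has properties 2 and 3. For a transient target, take

$$
\psi_c=1-W\,I\{N(2c)=0\}/Q\{N(2c)=0\}.
$$

The subtracted term is a probability density supported on paths that never visit $H$. It is bounded because $Q\{N(2c)=0\}\ge e^{-|\mathcal S|}$. This proves property 2. The quantity in property 3 equals $Q\{N(2c)>0\}/Q\{N(2c)=0\}$, which is $\lesssim c^k$ by (16). ∎

**Step 3: two nearly indistinguishable laws.** Let $\mathcal C$ be a set of $J$ admissible values of $c$. Assume that the intervals $(c,2c)$ are disjoint and that $cJ\le1$ for all $c\in\mathcal C$. Let $\lambda>0$ be such that

$$
\theta=\lambda\sum_{c\in\mathcal C}c^{-d-1}
$$

is smaller than a suitable constant.

Generate $C$ from a label in $\mathcal C\cup\{*\}$. Label $c$ gives an independent uniform time on $(c,2c)$, and label $*$ gives $C=1$. Under the null law, $Y$ has law $Q$ and is independent of the label. The label probabilities are $g_c=c/16$ and $g_*=1-\sum_cg_c\ge15/16$.

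Define

$$
\delta=\frac{J\lambda}{g_*-J\lambda}\asymp J\lambda,\qquad w_c=(g_c+\lambda)(1+\delta)-g_c .
$$

Since $cJ\le1$, we have $0<w_c\lesssim\lambda$. Under the alternative law, the path and label have joint densities

$$
q_c=g_c+\lambda\varphi_c+w_c\psi_c,\qquad q_*=g_*-\lambda\sum_c\varphi_c\tag{17}
$$

with respect to $Q$. These are nonnegative for small $\theta$, and their masses are $g_c+\lambda$ and $g_*-J\lambda$. By Lemma 2,

$$
Q[q_c\{Z(t)-\mu^\circ(t)\}]=(g_c+w_c)\{\mu_Q(t)-\mu^\circ(t)\},
$$

$$
Q[q_*\{Z(t)-\mu^\circ(t)\}]=g_*\{\mu_Q(t)-\mu^\circ(t)\}.
$$

Dividing by the masses shows that, given any label, the occupation curve is

$$
\mu_{\rm alt}=\mu_Q+\delta(\mu_Q-\mu^\circ).\tag{18}
$$

On $\{T\le c\}$, labels $c$ and $*$ produce the same observed data. The terms $\pm\lambda\varphi_c$ in (17) therefore cancel in the observed law. Given label $c$, the observed data depend on the path only through $\mathcal F_{2c}$. By the data processing inequality, the chi-squared divergence of the observed alternative law from the observed null law satisfies

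$$
\chi^2\le\sum_c\frac{w_c^2}{g_c}\,Q[\{Q(\psi_c\mid\mathcal F_{2c})\}^2].
$$

Thus

$$
\chi^2\lesssim\lambda^2\sum_cc^{k-1}\quad\text{(transient)},\qquad\chi^2=0\quad\text{(splitting)}.\tag{19}
$$

**Step 4: restoring independent censoring.** The path and the censoring time are dependent under (17). We express this law as a mixture of laws under which they are independent. Put

$$
f_c=\frac{q_c}{g_c+\lambda},\qquad\bar f=q_*+\sum_cq_c=1+\sum_cw_c\psi_c .
$$

For $s\in\{-1,1\}^{\mathcal C}$, let the path have density

$$
f^{s}=\bar f+\sum_cs_c(f_c-\bar f).
$$

Independently of the path, choose label $c$ with probability $(1+s_c)(g_c+\lambda)$, and choose label $*$ otherwise.

Each $f^s$ has mean one and occupation curve (18). Moreover, $|f_c-1|\lesssim\lambda c^{-d-1}$ and $|\bar f-1|\lesssim J\lambda$. Since $J^2\le\sum_cc^{-1}$, it follows that $|f^s-1|\lesssim\theta$. For small $\theta$, we therefore have $f^s\in[1/2,3/2]$, and the censoring density on $(0,1)$ is at most $1/4$.

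Now average over uniform signs $s$. The joint density for label $c$ becomes $(g_c+\lambda)f_c=q_c$, and the marginal density of the path becomes $\bar f$. The average law is thus exactly (17).

Following Robins and Ritov (1997), partition the covariate space into $G$ cells of probability $1/G$, and assign a sign vector to each cell. When $X_1=0$, use the null law. When $X_1=1$, use the law indexed by the sign vector of the cell containing $X$. By Step 1 and the bounds above, the null law and all these assignments belong to $\mathcal P_0$. All assignments have the same value of $\beta_1(1)$. By (18), it satisfies $|\beta_1(1)|\gtrsim J\lambda$, whereas $\beta_1(1)=0$ under the null law.

Choose the sign vectors independently and uniformly. With probability at least $1-n^2/G$, the $n$ covariate vectors fall in different cells. Given such covariates, the observations are independent, and those with $X_1=1$ follow (17). Hence the total variation distance between the null sample law and the mixture of alternative sample laws satisfies

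$$
\mathrm{TV}\le\tfrac12\sqrt{(1+\chi^2)^n-1}+n^2/G.\tag{20}
$$

**Step 5: choice of parameters.** The two error probabilities of any test sum to at least $1-\mathrm{TV}$. Therefore, under some law in the construction, any estimator errs by at least half the separation with probability at least $(1-\mathrm{TV})/2$. We let $G\to\infty$ in (20) and take $a>0$ sufficiently small.

*Transient target, $k\ge2$.* For large $n$, take $\mathcal C=\{c\}$ with $c=n^{-1/(2d+k+1)}$, and $\lambda=ac^{d+1}$. Then $\theta=a$, and (19) gives $n\chi^2\lesssim a^2$. The separation is $\gtrsim ar_n$.

*Transient target, $k=1$.* For large $n$, take

$$
J=\Big\lfloor\frac{\log_2n}{4(d+1)}\Big\rfloor,\qquad\mathcal C=\{2^{-j}:J<j\le2J\},\qquad\lambda=\frac a{\sqrt{nJ}} .
$$

Then $\theta\le2\lambda\,2^{2J(d+1)}\le2a$ and $n\chi^2\lesssim nJ\lambda^2=a^2$. The separation is $\gtrsim a\sqrt{J/n}\asymp ar_n$.

In both cases, (20) is at most $1/3$ for small $a$ and large $G$. This proves (i).

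*Splitting target.* Take $\mathcal C=\{3/8\}$ and $\lambda=a$. The separation is a positive constant, and $\chi^2=0$. This proves (ii). For the last assertion, apply the alternative construction in both treatment arms. All slopes then vanish, while $\beta_0(1)$ changes by a fixed nonzero amount. ∎

**Remark.** For ordinary competing risks, (ii) holds over $\mathcal P$ even with intensities restricted to $[1/3,3]$. Keep all rates of $Q$ equal to one, and let label $c=3/8$ mean $C=c$. Take $\mu^\circ(t)=\mu_Q(t\wedge c)$ and

$$
\varphi_c=I\{T\le c\}\big[Z(T)+b\{1-Z(T)\}\big],
$$

where the constant $b$ makes $Q\varphi_c=1$. Let $\psi_c=1-W$, with the process frozen at $c$ instead of $2c$. Steps 3–5 then apply with $\mathcal F_c$ in place of $\mathcal F_{2c}$.
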